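# Variance-Reduced Merging and the Round Complexity of Distributed Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ machines each hold $n$ i.i.d. losses, smooth and strongly convex with condition number $\kappa$. Averaging their locally trained models does not attain the statistical rate of the pooled data, because the local biases do not cancel. In this paper, we determine how many rounds of communication this rate requires. We first construct a merging rule in which every machine sends a single message, consisting of a model and an estimate of the population gradient there. When $n\gtrsim\kappa\log m$, merging along a binary tree attains the centralized rate. We then prove lower bounds for arbitrary interactive protocols, restricted only in the number of bits they exchange. For large shards, the optimal number of rounds is asymptotically $\log m/\log(n/\kappa)$, with leading constant one. For $n\le\kappa$, it is $\sqrt{\kappa/n}$ up to logarithmic factors.

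## 1 Introduction

A basic way to learn from a large data set is to split it into shards, train a model on each, and merge the models. The aim is to match a learner that sees all $mn$ samples. Under higher-order smoothness, plain averaging does so when $m\lesssim n$ [21]. With Lipschitz gradients alone, averaging can be no better than training on one shard [18]. In high dimension, the same is true of every one-shot rule applied by a server that holds no data [17].

Interactive methods avoid this failure by alternating between a global gradient computation and a local solve [10, 12, 18]. Their optimality is less well understood. The known multi-round lower bounds for smooth losses restrict the form of the local updates [3, 12], or give the machines only oracle access to their losses [19]. Arjevani and Shamir [3] asked for multi-round lower bounds without such assumptions. I.i.d. shards make this question harder, since every machine has a noisy view of the entire objective.

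We therefore study two questions. Can the shards be merged at the centralized rate if each machine speaks once, and only to its parent in a tree? And how many rounds does this rate require of an arbitrary protocol?

For the first question, we attach to each model an unbiased estimate of the population gradient at that model. A parent uses its own samples to move its children's estimates to a common point, where their errors average out. For the second, we hide the minimizer at the end of a chain of pointers. The machines can read a pointer by pooling their samples, but no machine can read it alone. A limited number of bits therefore reveals at most one new pointer per round.

Let $\mu$ be the strong convexity parameter and $\sigma^2$ the gradient variance at the optimum. For $n\gtrsim\kappa\log m$, we show that the minimax excess risk after $R$ rounds is of order
$$
\frac{\sigma^2}{\mu n}\left(\frac1m+\Big(\Theta\big(\tfrac{\kappa}{n}\big)\Big)^{R}\right).
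$$
The upper bound uses $\tilde O(d)$ bits per machine in dimension $d$. The lower bound allows $e^{\Omega(d)}$ bits and unlimited computation. For $n\le\kappa$, sufficiently many machines and sufficiently high dimension, we show that $\tilde\Theta(\sqrt{\kappa/n})$ rounds are necessary and sufficient. Thus $n\approx\kappa$ is, up to logarithms, the threshold for merging in polylogarithmic depth.

## 2 Related Work

**One-Shot Merging.** Under higher-order smoothness, averaging has squared error $O(1/(mn)+1/n^2)$, and a bootstrap correction reduces the second term to $1/n^3$ [21]. Izbicki and Shelton [8] learn the averaging weights from data, and generalization bounds for weight merging are studied in [13]. The closest lower bound to ours is that of Salehkaleybar, Sharifnassab and Golestani [17]. They show that a server without data, receiving $b$ bits from each machine, has estimation error $\tilde\Omega(n^{-1/2}(mb)^{-1/d})$. Their losses are perturbed at many locations, and no machine knows which location matters. Section 5 nests this idea across scales. We borrow the term *summary* from streaming algorithms [1], although our merges also use fresh samples.

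**Variance Reduction.** Gradient differences serve as control variates in SVRG [9], streaming SVRG [7], SARAH [15] and SPIDER [6]. We apply this device with a different anchor on every machine. Round bounds of order $\log m/\log n$ are known for well-conditioned problems [10, 12]. Those methods broadcast a common anchor and, counted in our model, spend two rounds on each local solve. Our rule spends one round and needs no broadcast.

**Multi-Round Lower Bounds.** Lee et al. [12] give nearly matching bounds of order $\sqrt{\kappa/n}$ for empirical objectives, within a restricted class of algorithms that receive extra resampled data. Information-theoretic bounds for distributed estimation, such as [5], mostly concern total bits rather than rounds. Pointer chasing is the classical tool for rounds [16], and Assadi, Karpov and Zhang [4] use recursive convex instances for adversarially partitioned linear programs. To our knowledge, no tight round bound for unrestricted protocols was known for smooth losses and i.i.d. shards.

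## 3 Preliminaries

Throughout, $c,C>0$ denote absolute constants, $m\ge2$, and $\kappa=L/\mu$. We fix $\sigma>0$ and $D\ge\sigma/\mu$. Each machine receives $n$ independent copies of a random loss $f:\mathbb R^d\to\mathbb R$ and knows these functions completely.

**Assumption 1.** Every realization of $f$ is $\mu$-strongly convex and $L$-smooth. The minimizer $x^*$ of $F=\mathbb Ef$ satisfies $\|x^*\|\le D$ and $\mathbb E\|\nabla f(x^*)\|^2\le\sigma^2$.

Write $\Delta(x)=F(x)-F(x^*)$, so that $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$. Applying [14, Theorem 2.1.5] to each loss and taking expectations gives
$$
\mathbb E\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big).\tag{1}
$$
For $y=x^*$, the right side equals $2L\Delta(x)$.

An **$(R,B)$-protocol** has $R$ rounds. In each round, the machines simultaneously write prefix-free binary messages on a public blackboard. A message may depend arbitrarily on the writer's shard, the earlier rounds, and shared randomness. Under every distribution satisfying Assumption 1, the expected total length is at most $B$, where $B\ge1$. After round $R$, one designated machine outputs $\hat x$ using the blackboard and its own shard.

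We call $\varepsilon_*=\sigma^2/(\mu mn)$ the **centralized rate**. Even with pooled data, the worst-case risk is at least $c\varepsilon_*$. This follows from the two-point bound for $f(x)=\frac\mu2\|x-ze_1\|^2$, where $z$ is Gaussian with variance $\sigma^2/\mu^2$ and mean $\pm\sigma/(\mu\sqrt{mn})$.

Finally, set
$$
\zeta=\varepsilon_*/m,\qquad \Lambda=\log(2mn\kappa\mu D/\sigma).
$$
To *round* a vector means to round its coordinates randomly and without bias to a grid. The spacing is $\sqrt{\zeta/(Ld)}$ for points and $\sqrt{\mu\zeta/d}$ for gradients. The added variances are at most $\zeta/(4L)$ and $\mu\zeta/4$, so rounding a point increases $\mathbb E\Delta$ by at most $\zeta/8$. An integer $z$ has a prefix-free code of length $O(\log(2+|z|))$. By Jensen's inequality, a point with $\mathbb E\|x\|^2=O(\kappa D^2)$, or a gradient with $\mathbb E\|g\|^2=O(L^2D^2)$, costs $O(d\Lambda)$ expected bits.

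## 4 Variance-Reduced Merging

In this section, we construct the merging rule and analyze it on trees and on layered networks.

### 4.1 Constructing the Merging Rule

The following example, in the spirit of [18], shows what should be averaged.

**Example 1.** Let $f(x)=\frac12x^2+\frac12x_+^2-zx$ with $z\sim\mathcal N(0,1)$, so that $x^*=0$. A shard with sample mean $\bar z$ has minimizer $\bar z-\frac12\bar z_+$, whose expectation is $-1/\sqrt{8\pi n}$. The average of any number of local minimizers therefore has excess risk at least $1/(16\pi n)$. However, the population gradient at a local minimizer equals $\bar z$, which has mean zero.

Accordingly, a **summary** is a pair $(x,g)$, and its **error** is $g-\nabla F(x)$. Given summaries $(x_i,g_i)_{i\le b}$, a fresh loss $f$, and a fresh uniform index $I\in[b]$, define
$$
G(x)=\nabla f(x)-\nabla f(x_I)+\frac1b\sum_{i=1}^bg_i.\tag{2}
$$
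Its mean is $\nabla F(x)+e$, where $e$ is the average error of the input summaries. A machine with no input summaries is called a *leaf*. It uses $G=\nabla f$, and we set $e=0$.

**Algorithm 1 (Merge).** Let $k=\lfloor n/3\rfloor$ and $a=32\kappa$. Take three disjoint batches of $k$ local losses.

1. At a leaf, let $y_0$ minimize the average loss of the first batch. Otherwise, let $y_0=\frac1b\sum_ix_i$.
2. Form $G_0,\dots,G_{k-1}$ from the second batch, and set $y_{t+1}=y_t-\frac{4}{\mu(t+a)}G_t(y_t)$.
3. Average $y_0,\dots,y_{k-1}$ with weights proportional to $t+a-1$. Round the result to obtain $x$.
4. Average $G(x)$ over the third batch. Round the result to obtain $g$, and return $(x,g)$.

A merge makes one pass over the local data, with at most two gradient evaluations per sample. The next proposition is proved in Appendix A.

**Proposition 1.** Suppose that Assumption 1 holds and $n\ge640\kappa$. Put $\lambda=\kappa/k$, so that $\lambda\le4\kappa/n\le1/160$. Condition on the input summaries, and let $\bar\Delta=\frac1b\sum_i\Delta(x_i)$. The output has error $e+\xi$, where $\mathbb E\xi=0$ and
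$$
\mathbb E\Delta(x)\le64\lambda\bar\Delta+\frac{3\|e\|^2}{\mu}+\zeta,\qquad
\frac{\mathbb E\|\xi\|^2}{\mu}\le12\lambda\Big(\bar\Delta+\frac{\|e\|^2}{\mu}\Big)+\zeta.\tag{3}
$$
At a leaf, $\mathbb E\xi=0$ and the two bounds are $32\sigma^2/(\mu k)+\zeta$ and $6\sigma^2/(\mu k)+\zeta$, respectively.

The inherited error $e$ passes to the output with coefficient exactly one. For this reason, repeated merging does not lose a constant factor at every level.

### 4.2 Convergence of Variance-Reduced Merging

We first let each machine send its summary only to its parent.

**Theorem 1.** Suppose that Assumption 1 holds and $n\ge640\kappa$. Arrange at most $m$ machines in a tree of depth $R$, in which every node at height $j\ge1$ has $b_j\ge2$ children at height $j-1$. If every node runs Algorithm 1, the model at the root satisfies
$$
\mathbb E\Delta(\hat x)\le C\frac{\sigma^2}{\mu n}\prod_{j=1}^R\Big(\frac1{b_j}+\frac{256\kappa}{n}\Big).
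$$
Each message has $O(d\Lambda)$ expected bits.

If the tree uses a constant fraction of the machines and $n\ge256\kappa\sum_jb_j$, this bound is $O(\varepsilon_*)$. In particular, a binary tree attains the centralized rate when $n\ge640\kappa\log_2m$. The number of machines can thus be exponential in $n/\kappa$, with no continuity assumption on the Hessian.

When a summary may be read by several machines, the same rule gives a slightly better bound.

**Theorem 2.** Suppose that Assumption 1 holds and $n\ge640\kappa$. For every $R\ge0$, there is an $(R,Cmd\Lambda)$-protocol in which each machine writes at most once and
$$
\mathbb E\Delta(\hat x)\le C\frac{\sigma^2}{\mu n}\left(\frac1m+\Big(\frac{256\kappa}{n}\Big)^R\right).
$$

**Remark 1.** One round already suffices for $m\lesssim n/\kappa$. This is consistent with [17], because our receiver has a shard of its own.

## 5 Lower Bound for Large Shards

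Next, we show that no protocol improves on the factor $\kappa/n$ per round by more than a constant.

### 5.1 Constructing the Hard Losses

Let $\mathcal A$ be an alphabet of size $K$. A *site* is a pair $(j,a)\in\{0,\dots,R\}\times\mathcal A$, and a *table* $\theta$ assigns a symbol of $\mathcal A$ to every site. Starting from a fixed $A_0$, the table defines the path
$$
A_{j+1}=\theta(j,A_j),\qquad 0\le j\le R.
$$
Draw $\theta$ uniformly. Let $\omega$ be independent of $\theta$ and visible to everyone; it includes the shared randomness. Given $(\theta,\omega)$, machine $i$ receives an observation $Y_i(w)\sim Q^\omega_{i,w}(\cdot\mid\theta(w))$ at each site $w$. The observations are independent, and their laws are strictly positive on finite sets. We call $\omega$ *$\Gamma$-good* if
$$
\sum_y\frac{Q^\omega_{i,w}(y\mid a')^2}{Q^\omega_{i,w}(y\mid a)}\le\Gamma\qquad\text{for all }i,w,a,a'.\tag{4}
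$$

**Lemma 1.** Consider an $R$-round blackboard protocol on these observations, with expected length at most $B$ for every table. The guess $\hat A$ of the designated machine satisfies
$$
\mathbb P(\hat A=A_{R+1})\le\mathbb P(\omega\text{ is not }\Gamma\text{-good})+m(R+1)\,\Gamma\,(2B/K)^{1/4}.
$$

We now encode the path in a minimizer. Let $\kappa\ge2$. By the Gilbert–Varshamov bound, there is a set $\mathcal A\subset\{\pm d^{-1/2}\}^d$ with $K\ge e^{d/8}$ and pairwise distances at least one. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put
$$
\Phi(u)=\chi(\|u\|^2)u,\qquad \beta=4\|\chi''\|_\infty+6\|\chi'\|_\infty\ge8,
$$
$$
\bar n=\frac{4n}{\kappa}+\log(4m),\qquad \gamma=\frac1{\sqrt{512\bar n}},\qquad q=\frac{\gamma}{9\beta},\qquad p=\frac1{\kappa-1}.
$$
For a word $\mathbf a=(a_1,\dots,a_j)\in\mathcal A^j$, define the center $c_{\mathbf a}=3\sum_{l=1}^jq^la_l$. We use the convention $a_0=A_0$.

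To draw one loss, draw $\epsilon\sim\mathrm{Bernoulli}(p)$. Independently at every site $w$, draw $Y(w)\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $\gamma\theta(w)$. Then set
$$
h(x)=\sum_{j=0}^R\sum_{\mathbf a\in\mathcal A^j}q^{2j}\Big\langle Y(j,a_j),\Phi\Big(\frac{x-c_{\mathbf a}}{q^j}\Big)\Big\rangle,
$$
$$
f(x)=\frac\mu2\|x\|^2+\frac{\mu\epsilon}{2p}\Big(\frac12\|x\|^2-\frac{h(x)}\beta\Big).\tag{5}
$$
Near each center, the loss has a noisy linear tilt whose mean points to a center at the next scale.

**Proposition 2.** For every table, the loss (5) is $\mu$-strongly convex and $L$-smooth. The population minimizer is $x^*=c_{(A_1,\dots,A_{R+1})}$, and it satisfies $\|x^*\|\le1$ and $\mathbb E\|\nabla f(x^*)\|^2\le\mu L$. Any point within distance $q^{R+1}$ of $x^*$ determines $A_{R+1}$ by a rule that does not depend on the table.

### 5.2 Optimality of Variance-Reduced Merging

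Combining Lemma 1 and Proposition 2 gives the following bound. All three proofs are in Appendix B.

**Theorem 3.** Let $\kappa\ge2$ and $d\ge64\log(8m(R+1)B)$. For every $(R,B)$-protocol, some distribution satisfying Assumption 1 has
$$
\mathbb E\Delta(\hat x)\ge\frac{\sigma^2}{4L}\left(\frac{c}{n/\kappa+\log(4m)}\right)^{R+1}.
$$

Together with Theorem 2 and the centralized lower bound, this determines the minimax risk.

**Corollary 1.** Let $\kappa\ge2$, $n\ge640\kappa\log(4m)$, and $Cmd\Lambda\le B\le e^{d/64}/(8m(R+1))$. The smallest worst-case risk $\mathcal R$ of an $(R,B)$-protocol satisfies
$$
c\frac{\sigma^2}{\mu n}\left(\frac1m+\Big(\frac{c\kappa}{n}\Big)^R\right)\le\mathcal R\le C\frac{\sigma^2}{\mu n}\left(\frac1m+\Big(\frac{256\kappa}{n}\Big)^R\right).
$$

For example, let $n/\kappa\to\infty$ with $m\asymp(n/\kappa)^\alpha$ for a fixed $\alpha>0$. The least number of rounds that gives risk $O(\varepsilon_*)$ is then exactly $\lceil\alpha\rceil$. Theorem 1 attains this number with $b_j=\lfloor(m/2)^{1/R}\rfloor$. In this regime, unrestricted interaction saves no rounds over merging along a tree.

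**Remark 2.** The losses (5) have exponentially long descriptions. Long descriptions are unavoidable at this communication budget, since otherwise the machines could publish their shards in one round.

## 6 Round Complexity for Small Shards

We now consider $n\le\kappa$. Here the obstruction is a long chain of constraints, of which each machine holds only a small fraction.

### 6.1 Constructing the Hard Chain

For this section, set
$$
\ell=\lceil32\log(4m(R+1))\rceil,\quad T=(R+1)\ell,\quad p=\frac1{64n},\quad W=2^{14}\mu T^2,\quad \nu=2^{-15}T^{-2}.
$$
Let $\Sigma$ be a set of size $\lceil B/\nu\rceil$, and use tables over $\mathcal A=\Sigma^\ell$. A *label* is a string over $\Sigma$ of length between $\ell$ and $2\ell-1$. There are at most $K^2$ labels. Random sign vectors and Hoeffding's inequality give unit vectors $v(u)\in\mathbb R^{d_0}$, one per label, with
$$
|\langle v(u),v(u')\rangle|\le\frac1{64T}\quad(u\ne u'),\qquad d_0=O(T^2\log K).
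$$

To draw one loss, do the following independently for each $t=j\ell+r$, where $0\le j\le R$ and $1\le r\le\ell$. Draw $\epsilon_t\sim\mathrm{Bernoulli}(p)$. For each $a\in\mathcal A$ independently, let $Y_t(a)$ be the $r$-th letter of $\theta(j,a)$, replaced by a uniform letter with probability $\nu$.

Define a map $\pi_t$ on labels of length $\ell+r-1$ as follows. It reads the first $\ell$ letters $a$ and appends $Y_t(a)$. If $r=\ell$, it then deletes the first $\ell$ letters. Let $\mathcal K_t$ be the convex hull of the origin and all pairs $(v(u),v(\pi_t(u)))$. With $x=(x_1,\dots,x_T)\in\mathbb R^{Td_0}$ and the constant $x_0=v(A_0)$, set
$$
f(x)=\frac\mu2\|x\|^2+\frac Wp\sum_{t=1}^T\epsilon_t\phi_t(x),\qquad
\phi_t(x)=\frac12\operatorname{dist}^2\big((x_{t-1},x_t),\mathcal K_t\big).\tag{6}
$$

**Proposition 3.** For every table, the loss (6) is nonnegative, $\mu$-strongly convex and $L_0$-smooth, where $L_0=2^{22}\mu nT^2$. Moreover, $F(x^*)\le\mu T$. If $\Delta(x)<\mu T$, then the label vector nearest to $x_T$ is $v(A_{R+1})$.

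### 6.2 Convergence with Small Shards

The chain shows that the risk initially decays at most polynomially in the number of rounds. The proofs for this section are in Appendix C.

**Theorem 4.** Suppose that $\kappa\ge2^{22}nT^2$ and $d\ge CT^4\log(TB)$. For every $(R,B)$-protocol, some distribution satisfying Assumption 1 has
$$
\mathbb E\Delta(\hat x)\ge\frac{\sigma^2}{2^{24}\mu nT^2}\ge\frac{\sigma^2}{4L}.
$$

Since $\varepsilon_*=(\sigma^2/L)\cdot\kappa/(mn)$, reaching $O(\varepsilon_*)$ with $mn\gg\kappa$ requires
$$
R+1=\Omega\big(\sqrt{\kappa/n}\,/\log(m\kappa)\big)
$$
in sufficiently high dimension. To match this bound, we adapt the accelerated SVRG coupling of [2, 20] to estimated anchor gradients.

**Theorem 5.** Suppose that Assumption 1 holds, $n\le\kappa$, and $mn\ge C\kappa\Lambda$. There is a protocol with $O(\sqrt{\kappa/n}\,\Lambda)$ rounds and risk $O(\varepsilon_*)$. Each machine writes at most once, using $O(d\Lambda)$ expected bits.

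For $\kappa<n<640\kappa$, Theorem 5 applies after increasing $L$ to $\mu n$.

## 7 Conclusion

We showed that models trained on disjoint shards can be merged along a tree at the centralized rate, provided that each model carries an unbiased gradient estimate. We also proved round lower bounds for protocols restricted only by their communication budget. For $n\gtrsim\kappa\log m$, the upper and lower bounds agree up to a constant in the per-round contraction. For smaller shards, logarithmic gaps remain. Our hard losses satisfy no uniform Lipschitz bound on their Hessians, and we do not determine the round complexity under that additional assumption.

## Appendix A: Proofs in Section 4

### A.1 Proof of Proposition 1

Let $V=4L\bar\Delta$ at an internal node and $V=2\sigma^2$ at a leaf. The last term of (2) is constant given the inputs. Adding and subtracting $\nabla f(x^*)$ and using (1), we get for every fixed $y$
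$$
\mathbb E\|G(y)-\nabla F(y)-e\|^2\le4L\Delta(y)+V.\tag{7}
$$
Since $\|\nabla F(y)\|^2\le2L\Delta(y)$, it follows that
$$
\mathbb E\|G(y)\|^2\le8L\Delta(y)+V+2\|e\|^2.
$$

Put $\eta_t=4/(\mu(t+a))\le1/(8L)$ and $r_t=\mathbb E\|y_t-x^*\|^2$. Strong convexity and Young's inequality give
$$
\langle\nabla F(y),y-x^*\rangle\ge\Delta(y)+\frac\mu2\|y-x^*\|^2,\qquad
-2\langle e,y-x^*\rangle\le\frac\mu2\|y-x^*\|^2+\frac2\mu\|e\|^2.
$$
Expanding the update therefore yields
$$
r_{t+1}\le\Big(1-\frac{\eta_t\mu}2\Big)r_t-\eta_t\mathbb E\Delta(y_t)+\eta_t^2V+\frac{3\eta_t}\mu\|e\|^2,
$$
or equivalently
$$
\mathbb E\Delta(y_t)\le\frac\mu4\big[(t+a-2)r_t-(t+a)r_{t+1}\big]+\frac{4V}{\mu(t+a)}+\frac{3\|e\|^2}\mu.
$$
As in [11], multiply by $t+a-1$ and sum. The bracket telescopes, and the weights sum to at least $k^2/2$. By convexity, the weighted average $\bar y$ satisfies
$$
\mathbb E\Delta(\bar y)\le\frac{\mu a^2r_0}{2k^2}+\frac{8V}{\mu k}+\frac{3\|e\|^2}\mu.
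$$

At an internal node, $r_0\le2\bar\Delta/\mu=V/(2L\mu)$. At a leaf, strong convexity bounds $\mu\|y_0-x^*\|$ by the norm of the first batch's average gradient at $x^*$, so $r_0\le\sigma^2/(\mu^2k)$. Since $k\ge a$, the first term is at most $8V/(\mu k)$ in both cases. After rounding,
$$
\mathbb E\Delta(x)\le\frac{16V}{\mu k}+\frac{3\|e\|^2}\mu+\frac\zeta8.\tag{8}
$$

The third batch is independent of $x$, and rounding is unbiased. Hence $\xi=g-\nabla F(x)-e$ has mean zero. By (7) and (8),
$$
\frac{\mathbb E\|\xi\|^2}\mu\le4\lambda\,\mathbb E\Delta(x)+\frac V{\mu k}+\frac\zeta4\le\frac{3V}{\mu k}+\frac{12\lambda\|e\|^2}\mu+\zeta.
$$
Substituting the two values of $V$ proves the proposition. ∎

### A.2 Proof of Theorem 1

For a summary at height $j$, let $u_j=\mathbb E\Delta(x)$ and $v_j=\mathbb E\|g-\nabla F(x)\|^2/\mu$. By induction, every summary has a mean-zero error. Siblings use disjoint data, so their errors are independent. A node at height $j+1$ thus has $\mathbb E\|e\|^2/\mu=v_j/b_{j+1}$. Since $\xi$ is conditionally centered, (3) gives
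$$
u_{j+1}\le64\lambda u_j+\frac{3v_j}{b_{j+1}}+\zeta,\qquad
v_{j+1}\le\frac{v_j}{b_{j+1}}+12\lambda(u_j+v_j)+\zeta.
$$
For $\psi_j=\max(u_j/3,v_j)$, we obtain
$$
\psi_{j+1}\le\Big(\frac1{b_{j+1}}+64\lambda\Big)\psi_j+\zeta,\qquad
\psi_0\le\frac{11\sigma^2}{\mu k}+\zeta.
$$
Each factor is at most one, so the rounding terms contribute at most $(R+1)\zeta\le\varepsilon_*$. Because $\prod_jb_j\le m$, this is absorbed in the claimed bound.

Every summary has $u_j,v_j=O(\sigma^2/(\mu n))$. The second-moment conditions of Section 3 follow, and with them the bit bound. ∎

### A.3 Proof of Theorem 2

Let $J=\lfloor\log_2m\rfloor-1$ and $R'=\min(R,J)$. Form disjoint layers $0,\dots,R'$ of sizes $m_j=2^{J-j}$. Layer $0$ consists of leaves. Every machine in layer $j+1$ merges all summaries of layer $j$, and one machine in layer $R'$ outputs its model.

Let $u_j$ be the expected excess risk of a model in layer $j$. Let $e_j$ be the average error of that layer, and put $v_j=\mathbb E\|e_j\|^2/\mu$. Given layer $j$, the new terms $\xi$ are independent and centered. Hence
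$$
u_{j+1}\le64\lambda u_j+3v_j+\zeta,\qquad
v_{j+1}\le v_j+\frac{12\lambda(u_j+v_j)+\zeta}{m_{j+1}}.
$$
Set $\psi_j=v_j+u_j/m_j+\zeta$. Since $m_j=2m_{j+1}$ and $152\lambda\le1$, we have
$$
\psi_{j+1}\le(1+4/m_{j+1})\psi_j.
$$
Moreover, $\sum_j1/m_j\le2$, and $\psi_0=O(\varepsilon_*)$ because $m_0\ge m/4$. Thus $v_j=O(\varepsilon_*)$ for all $j$. As $64\lambda\le1/2$,
$$
u_{R'}\le(64\lambda)^{R'}u_0+O(\varepsilon_*).
$$
If $R'=R$, this is the claim. Otherwise, $(64\lambda)^{R'}\le2^{-J}\le4/m$, and the claim again follows. The bit bound is obtained as in Theorem 1. ∎

## Appendix B: Proofs in Section 5

### B.1 Proof of Lemma 1

Fix a $\Gamma$-good $\omega$, so that the protocol is deterministic. Let $B_\omega$ be its expected length under a uniform table. Write $M_{\le j}$ for the first $j$ rounds of the transcript, and $\mathbb P_\theta$ for probability given the table $\theta$.

The inputs that produce a given transcript form a product set $S_1\times\dots\times S_m$. Given the table and the transcript, the inputs therefore remain independent, and the input of machine $i$ is simply conditioned to lie in $S_i$.

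**Planting the path.** Draw a uniform table $\theta^0$ and independent uniform symbols $A_1,\dots,A_{R+1}$. Obtain $\theta^j$ from $\theta^{j-1}$ by overwriting the entry at $(j-1,A_{j-1})$ with $A_j$. Each $\theta^j$ is uniform and depends only on $(\theta^0,A_1,\dots,A_j)$. The table $\theta^{R+1}$ has path $A_1,\dots,A_{R+1}$, so we take it as the true table. Define
$$
\delta_j=\mathbb E\,\mathrm{TV}\big(\mathbb P_{\theta^j}(M_{\le j}\in\cdot),\,\mathbb P_{\theta^{j+1}}(M_{\le j}\in\cdot)\big),
$$
where the expectation is over $(\theta^0,A)$. Then $\delta_0=0$. We claim that for $1\le j\le R$,
$$
\delta_j\le\delta_{j-1}+m\Gamma(2B_\omega/K)^{1/4}.\tag{9}
$$

**Reduction to one machine.** Fix $(\theta^0,A)$. Let $\mathbb P^-,\mathbb P,\mathbb P^+$ correspond to $\theta^{j-1},\theta^j,\theta^{j+1}$, and let $P_i^-,P_i,P_i^+$ be the corresponding input laws of machine $i$. The total variation distance in $\delta_j$ is the $\mathbb P$-expectation of
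$$
\Big(1-\prod_i\frac{P_i^+(S_i)}{P_i(S_i)}\Big)_+\in[0,1],
$$
where the sets $S_i$ belong to $M_{\le j}$.

Now draw $M_{<j}$ under $\mathbb P^-$, while keeping the conditional law of round $j$ under $\mathbb P$. This changes the expectation by at most a total variation distance whose average is $\delta_{j-1}$. After this replacement, use $(1-\prod_iz_i)_+\le\sum_i(1-z_i)_+$, which holds for $z_i\ge0$.

Consider the term of machine $i$, and drop the index. Let $S'$ be its set of inputs consistent with $M_{<j}$. Its next message partitions $S'$ into cells $S$. Given $M_{<j}$, the term has expectation $X/Z\le1$, where
$$
X=\frac{\sum_S(P(S)-P^+(S))_+}{P^-(S')},\qquad Z=\frac{P(S')}{P^-(S')}.
$$
Since $X/Z\le\sqrt{X/Z}$, the Cauchy–Schwarz inequality gives
$$
\mathbb E^-[X/Z]\le\sqrt{\mathbb E^-X\cdot\mathbb E^-Z^{-1}}.\tag{10}
$$

**Bounding the two factors.** Let $U=Y_i(j-1,A_{j-1})$ and $V_a=Y_i(j,a)$. The likelihood ratio $\rho=dP/dP^-$ depends only on $U$, and $\rho^+=dP^+/dP$ depends only on $V_{A_j}$. The law of $V_{A_j}$ is the same under $P^-$ and $P$. By (4),
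$$
\mathbb E^-\rho^2\le\Gamma,\qquad \mathbb E^-\rho^{-1}\le\Gamma,\qquad \mathbb E^-(\rho^+)^2\le\Gamma,\qquad \mathbb E^-\rho^+=1.
$$
As $Z=\mathbb E^-[\rho\mid M_{<j}]$, Jensen's inequality gives $\mathbb E^-Z^{-1}\le\Gamma$.

For $t\ge0$, the inequality $e^{-z}\le1-z+z^2/2$ on $z\ge0$ implies
$$
\mathbb E^-e^{t(1-\rho^+)}\le e^{t^2\Gamma/2}.
$$
By the variational formula for relative entropy, any law $Q$ of $V_{A_j}$ then satisfies
$$
\big(\mathbb E_Q[1-\rho^+]\big)_+^2\le2\Gamma\,\mathrm{KL}\big(Q\,\|\,\mathbb P^-(V_{A_j}\in\cdot)\big).\tag{11}
$$
Let $I_a=I(V_a;M_{\le j}\mid U)$ be the conditional mutual information under $\mathbb P^-$. Since $V_a$ is independent of $U$, it equals $I(V_a;M_{\le j},U)$. Applying Cauchy–Schwarz, and then (11) to the conditional law given $(M_{\le j},U)$, we get
$$
\begin{aligned}
\mathbb E^-X&=\mathbb E^-\big(\mathbb E^-[\rho(1-\rho^+)\mid M_{\le j}]\big)_+\\
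&\le\mathbb E^-\Big[\rho\,\big(\mathbb E^-[1-\rho^+\mid M_{\le j},U]\big)_+\Big]
\le\Gamma\sqrt{2I_{A_j}}.
\end{aligned}
$$
Thus (10) is at most $\Gamma(2I_{A_j})^{1/4}$.

The variables $V_a$ are independent given $U$. Hence $\sum_aI_a$ is at most the entropy of $M_{\le j}$, which is at most its expected length under $\mathbb P^-$. The numbers $I_a$ depend only on $(\theta^0,A_1,\dots,A_{j-1})$, whereas $A_j$ is uniform and independent of these. Therefore $\mathbb EI_{A_j}\le B_\omega/K$. Jensen's inequality and a sum over the machines prove (9).

**The final guess.** Let $\mathbb P^-$ and $\mathbb P$ now correspond to $\theta^R$ and $\theta^{R+1}$. Let $\rho$ be the likelihood ratio of the designated machine. Given $M_{\le R}$, its success probability under $\mathbb P$ is $X/Z\le1$, with
$$
X=\mathbb E^-[\rho\,\mathbf 1\{\hat A=A_{R+1}\}\mid M_{\le R}],\qquad Z=\mathbb E^-[\rho\mid M_{\le R}].
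$$
Drawing the transcript under $\mathbb P^-$ costs at most $\delta_R$ on average. By (10) and Cauchy–Schwarz,
$$
\mathbb E^-[X/Z]\le\Gamma^{3/4}\,\mathbb P^-(\hat A=A_{R+1})^{1/4}.
$$
The law $\mathbb P^-$ does not depend on $A_{R+1}$, so the last probability has average $1/K$. The success probability given $\omega$ is therefore at most
$$
mR\,\Gamma(2B_\omega/K)^{1/4}+\Gamma K^{-1/4}.
$$
Averaging over $\omega$, with $\mathbb EB_\omega\le B$ and $B\ge1$, completes the proof. ∎

### B.2 Proof of Proposition 2

To each word $\mathbf a$ of length $j\le R+1$, associate the closed ball of radius $q^j$ around $c_{\mathbf a}$. Sibling centers at level $j$ are at least $3q^j$ apart, so sibling balls are disjoint. Each such ball lies within distance $4q^j<q^{j-1}/2$ of its parent's center. It follows that balls of the same level are disjoint. It also follows that the shells
$$
\{x:q^j/2<\|x-c_{\mathbf a}\|<q^j\}
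$$
are pairwise disjoint across all levels.

For a unit vector $y$,
$$
\nabla^2\langle y,\Phi(u)\rangle=4\chi''(\|u\|^2)\langle y,u\rangle uu^\top+2\chi'(\|u\|^2)\big(\langle y,u\rangle I+uy^\top+yu^\top\big).
$$
This matrix has norm at most $\beta$ and vanishes unless $1/2<\|u\|<1$. Disjointness of the shells gives $\|\nabla^2h\|\le\beta$. Consequently,
$$
\mu I\preceq\nabla^2f\preceq(\mu+\mu/p)I=LI.
$$

Let $x^\circ=c_{(A_1,\dots,A_{R+1})}$. At levels $0,\dots,R$, this point lies in the inner half of the ball on the true path and outside every other ball. Hence
$$
\nabla h(x^\circ)=\sum_{j=0}^Rq^jY(j,A_j),\qquad
\mathbb E\nabla h(x^\circ)=\frac{\gamma}{3q}x^\circ=3\beta x^\circ.
$$
Thus $\nabla F(x^\circ)=\mu x^\circ+\frac\mu2(x^\circ-3x^\circ)=0$, and $x^*=x^\circ$.

We have $\|x^*\|\le1$ and $\|\nabla h(x^*)\|/\beta\le1$. Since $\nabla f(x^*)$ is centered, its second moment is at most that of its random summand:
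$$
\mathbb E\|\nabla f(x^*)\|^2\le p\Big(\frac\mu{2p}\Big)^2\cdot4\le\mu L.
$$
The decoding claim follows from disjointness of the balls at level $R+1$. ∎

### B.3 Proof of Theorem 3

Replace (5) by $s^2f(x/s)$ with $s=\sigma/\sqrt{\mu L}$. By Proposition 2, every table then gives a distribution satisfying Assumption 1.

Include all bits $\epsilon$ in $\omega$. A shard is a function of $\omega$ and of the vectors $Y(w)$ in its samples with $\epsilon=1$. The protocol therefore acts on observations of the form required by Lemma 1.

Every binomial variable $N$ satisfies
$$
\mathbb P(N>t)\le e^{-t}\mathbb Ee^N\le\exp(2\mathbb EN-t).\tag{12}
$$
Since $np\le2n/\kappa$, with probability at least $3/4$ every machine has at most $\bar n$ samples with $\epsilon=1$.

For one coordinate of one sample, the sum in (4) is at most $1+4\gamma^2/(1-\gamma^2)\le e^{8\gamma^2}$. This sum is multiplicative over independent observations. On the event above, $\omega$ is therefore $\Gamma$-good with
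$$
\Gamma=e^{8\gamma^2\bar nd}=e^{d/64}.
$$
Lemma 1 bounds the probability of recovering $A_{R+1}$ by
$$
\frac14+m(R+1)(2B)^{1/4}e^{-d/64}\le\frac12.
$$
Under a uniform table, we thus have $\|\hat x-x^*\|>sq^{R+1}$ with probability at least $1/2$. For some table,
$$
\mathbb E\Delta(\hat x)\ge\frac\mu4s^2q^{2R+2}=\frac{\sigma^2}{4L}(q^2)^{R+1}.
$$
Finally, $q^2\ge c/(n/\kappa+\log(4m))$. ∎

## Appendix C: Proofs in Section 6

### C.1 Proof of Proposition 3

Half the squared distance to a closed convex set is convex and $1$-smooth. Each block $x_t$ occurs in at most two of the functions $\phi_t$. The loss is therefore $\mu$-strongly convex and $(\mu+2W/p)$-smooth, and $\mu+2W/p\le L_0$.

Let $u_0=A_0,u_1,\dots,u_T$ be the labels obtained by applying the noiseless maps $\pi_t$. Then $u_{j\ell}=A_j$ for every $j$. Call link $t$ of a sample *correct* if $\pi_t(u_{t-1})=u_t$. This has probability at least $1-\nu$, independently of $\epsilon_t$.

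At the point $x_t=v(u_t)$, a correct link has $\phi_t=0$. Any link has $\phi_t\le1$ there, because $0\in\mathcal K_t$. Hence
$$
F(x^*)\le\mu T/2+W\nu T=\mu T.
$$

Now suppose that $\Delta(x)<\mu T$, so that $F(x)<2\mu T$. Put $\alpha_t=\langle x_t,v(u_t)\rangle$, with $\alpha_0=1$. The linear functional
$$
(y,y')\mapsto\langle y,v(u_{t-1})\rangle-\langle y',v(u_t)\rangle
$$
has norm $\sqrt2$. For a correct link, it vanishes at the origin and at the generator indexed by $u_{t-1}$. At every other generator of $\mathcal K_t$, it is at most $1/(32T)$. A correct link thus satisfies
$$
\phi_t(x)\ge\frac14\Big(\alpha_{t-1}-\alpha_t-\frac1{32T}\Big)_+^2.
$$
If $\alpha_T<15/16$, these positive parts sum to at least $1/32$. Since $1-\nu\ge1/2$, Cauchy–Schwarz gives
$$
F(x)\ge\frac{W}{8\cdot1024\,T}=2\mu T,
$$
a contradiction.

If $\|x_T\|>17/16$, then $\phi_T\ge1/512$ for every sample, because the second components of $\mathcal K_T$ lie in the unit ball. This gives $F(x)\ge W/512\ge2\mu T$, again a contradiction. Therefore
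$$
\|x_T-v(u_T)\|^2\le(17/16)^2-15/8+1<0.26.
$$
Distinct label vectors are more than $1.4$ apart, so the nearest one is $v(u_T)=v(A_{R+1})$. ∎

### C.2 Proof of Theorem 4

The construction has dimension $Td_0\le CT^4\log(TB)$. Any further coordinates receive the loss $\frac\mu2\|\cdot\|^2$. By hypothesis, $L_0\le L$.

A nonnegative $L_0$-smooth function satisfies $\|\nabla f\|^2\le2L_0f$. Proposition 3 therefore gives
$$
\mathbb E\|\nabla f(x^*)\|^2\le2L_0\mu T,\qquad \|x^*\|^2\le2T.
$$
Replacing $f$ by $s^2f(x/s)$ with $s^2=\sigma^2/(2L_0\mu T)$ ensures Assumption 1 for every table.

Include all bits $\epsilon_t$ in $\omega$. At each site $(j,a)$, machine $i$ observes $N_{i,j}$ noisy letters, where $N_{i,j}\sim\mathrm{Binomial}(n\ell,p)$ does not depend on $a$. By (12),
$$
\mathbb P(N_{i,j}>\ell/16)\le e^{-\ell/32}\le\frac1{4m(R+1)}.
$$
Each noisy letter takes every value with probability at least $\nu/|\Sigma|\ge|\Sigma|^{-2}$. It therefore contributes a factor of at most $|\Sigma|^2$ to (4). With probability at least $3/4$, $\omega$ is thus $\Gamma$-good with $\Gamma=|\Sigma|^{\ell/8}=K^{1/8}$.

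Since $|\Sigma|\ge2eB$, we have $K^{1/8}\ge4m(R+1)(2B)^{1/4}$. By Lemma 1, $A_{R+1}$ is recovered with probability at most $1/2$. By Proposition 3, some table has
$$
\mathbb E\Delta(\hat x)\ge\frac12s^2\mu T=\frac{\sigma^2}{4L_0}.
$$
Substituting $L_0=2^{22}\mu nT^2\le L$ proves both inequalities. ∎

### C.3 Proof of Theorem 5

Set $\tau=\frac12\sqrt{n/\kappa}\le\frac12$ and $\eta=1/(4L\tau)$.

**One epoch.** An epoch starts from public points $(\tilde x,z_0)$ and uses two rounds. In the first, $b\ge2/\tau$ fresh machines write their rounded average gradients at $\tilde x$. Their mean is $\tilde g=\nabla F(\tilde x)+e$. Conditionally on the past, $\mathbb Ee=0$ and
$$
v:=\mathbb E\|e\|^2\le\frac{4L\Delta(\tilde x)+2\sigma^2}{bn}+\mu\zeta.
$$
In the second round, one fresh machine with losses $f_0,\dots,f_{n-1}$ computes
$$
x_t=\tau z_t+(1-\tau)\tilde x,\qquad z_{t+1}=z_t-\eta G_t,\qquad G_t=\nabla f_t(x_t)-\nabla f_t(\tilde x)+\tilde g.
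$$
It rounds and writes $\frac1n\sum_{t=1}^nx_t$ and $z_n$, which start the next epoch.

Let $\xi_t=G_t-\nabla F(x_t)$ and $r_t=\|z_t-x^*\|^2$, and put
$$
\mathcal B_t=F(\tilde x)-F(x_t)-\langle\nabla F(x_t),\tilde x-x_t\rangle.
$$
We have
$$
x_{t+1}-x_t=\tau(z_{t+1}-x^*)+\tau(x^*-x_t)+(1-\tau)(\tilde x-x_t).
$$
Smoothness and convexity therefore give
$$
\Delta(x_{t+1})\le(1-\tau)\big(\Delta(\tilde x)-\mathcal B_t\big)+\tau\langle G_t-\xi_t,z_{t+1}-x^*\rangle+\frac{L\tau^2}2\|z_{t+1}-z_t\|^2.
$$
Use $2\eta\langle G_t,z_{t+1}-x^*\rangle=r_t-r_{t+1}-\|z_{t+1}-z_t\|^2$, and apply Young's inequality to $\langle\xi_t,z_{t+1}-z_t\rangle$. This yields
$$
\Delta(x_{t+1})\le(1-\tau)\big(\Delta(\tilde x)-\mathcal B_t\big)+\frac\tau{2\eta}(r_t-r_{t+1})+\tau\eta\|\xi_t\|^2-\tau\langle\xi_t,z_t-x^*\rangle.\tag{13}
$$

Given everything before $f_t$, the mean of $\xi_t$ is $e$. By (1), $\mathbb E\|\xi_t\|^2\le v+2L\,\mathbb E\mathcal B_t$. Since $2L\tau\eta=\frac12\le1-\tau$, the terms in $\mathcal B_t$ have a nonpositive sum.

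To bound the last term of (13), let $z_t'$ be the iterates obtained from the same losses with $e$ replaced by zero. They are independent of $e$. Each update is a gradient step of size $\eta$ on a convex $\tau L$-smooth function of $z$, and is therefore nonexpansive. Hence $\|z_t-z_t'\|\le\eta t\|e\|$, and
$$
-\mathbb E\langle\xi_t,z_t-x^*\rangle=-\mathbb E\langle e,z_t-z_t'\rangle\le\eta tv.
$$

Now average (13) over $t$, noting that $\tau/(2\eta n)=\mu/2$. Write $\Psi=\Delta(\tilde x)+\frac\mu2\|z_0-x^*\|^2$, and let $\Psi^+$ be its value at the next epoch. Rounding adds at most $\zeta/4$, so
$$
\mathbb E\Psi^+\le\Psi-\tau\Delta(\tilde x)+\frac{nv}{4L}+\frac\zeta4
\le\Psi-\frac\tau2\Delta(\tilde x)+\frac{\sigma^2}{2Lb}+\zeta.\tag{14}
$$

**One phase.** Start from $\tilde x=z_0=y$, so that $\Psi\le2\Delta(y)$. Run $N=\lceil16/\tau\rceil$ epochs, and let $y^+$ be the average of their $N$ starting anchors $\tilde x$. Summing (14) gives
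$$
\mathbb E\Delta(y^+)\le\frac14\Delta(y)+\frac{\sigma^2}{L\tau b}+\frac{2\zeta}\tau.
$$

**The full protocol.** Start at $y=0$, where $\Delta(0)\le LD^2/2$. Run $J=\lceil\log_4(LD^2/\varepsilon_*)\rceil=O(\Lambda)$ phases, indexed by $j=J-1,\dots,0$. In phase $j$, take
$$
b=b_j=\lceil2/\tau\rceil+\lfloor2^{-j-2}m/N\rfloor\ge2^{-j-2}m/N.
$$
The protocol uses at most $m/2+O(J\kappa/n)\le m$ machines and $2JN=O(\sqrt{\kappa/n}\,\Lambda)$ rounds. Its risk is at most
$$
\varepsilon_*+\sum_{j\ge0}4^{-j}\Big(\frac{2^{j+2}N\sigma^2}{L\tau m}+\frac{2\zeta}\tau\Big)=O(\varepsilon_*),
$$
because $L\tau^2=\mu n/4$ and $1/\tau\le m$.

Finally, (14) and the phase recursion keep $\mathbb E\Psi=O(LD^2)$ throughout. All written vectors thus satisfy the second-moment conditions of Section 3, which gives the bit bound. ∎
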